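# Divisibility and decrease of information relative to classical, achiral and chiral references

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite-dimensional quantum evolution is divisible exactly when it never increases the guessing probability of an ensemble, provided that the system is accompanied by a large enough, tomographically complete ancilla. Here we determine what this test certifies when the ancilla comes from an arbitrary finite-dimensional source that may be used any number of times. There are only three possibilities. A source of commuting states adds nothing. A source of noncommuting states that some channel maps to their complex conjugates certifies exactly divisibility into decomposable maps. Every other source, for instance a generic pair of qutrit states, certifies divisibility itself. The proof approximately encodes the traceless real symmetric matrices of any size in the linear span of tensor products of two noncommuting states.

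## I. Introduction

A process without memory cannot return information that it has lost. Breuer, Laine and Piilo proposed taking this as the definition of quantum Markovianity [1], and Buscemi and Datta turned it into an exact characterization [2]. They showed that a discrete-time evolution is divisible into quantum channels if and only if it never increases the guessing probability of an ensemble of states of the system and an ancilla.

At the end of Ref. [2] it is observed that the ancilla need not be perfect. It may be the output of any *complete* channel, that is, one whose outputs span the whole operator space. The reason is that the proof tests a Bell measurement, and a complete ancilla determines that measurement by linearity. This suggests the question studied here: what does monotonic decrease of information certify if the ancilla is *not* complete?

An ancilla of fixed dimension cannot test systems of every dimension, so we fix a source of ancilla states, called the *reference*, and allow it to be used repeatedly. Repetition does not restore completeness. For example, $n$ uses of a source of two qutrit states span only $2^n$ of the $9^n$ dimensions of the operator space.

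In what follows we answer the question for every finite-dimensional reference. The answer depends only on whether the reference states commute, and on whether some channel maps each of them to its complex conjugate.

| Reference | Absence of information increase, for every number of uses, is equivalent to |
|---|---|
| *Classical*: the states commute | absence of information increase without an ancilla |
| *Achiral*: they do not commute, but a channel conjugates them | divisibility into decomposable maps |
| *Chiral*: no channel conjugates them | divisibility into channels |

Thus one fixed generic pair of qutrit states, however noisy, suffices to detect every nondivisible evolution in every finite dimension. We also bound the number of uses polynomially in the output dimension and the inverse accuracy. As a by-product, every finite-dimensional entangled state can be detected with untrusted measurements whose trusted inputs are strings of any two noncommuting states.

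To our knowledge, the earlier quantum versions of Blackwell's theorem that produce a channel from arbitrary input data all use a complete ancilla [2–7]. Restrictions on the *dimension* of the ancilla have been studied and lead to $k$-positivity [8, 9]. Without an ancilla, even a positive propagator need not exist [10]. Divisibility into decomposable maps was introduced by Szczygielski [11], and here it acquires an operational meaning. The result closest in spirit is that of Dunjko and Kashefi [12], who showed by a different method that two nearly identical pure states suffice for blind quantum computation.

Section II fixes the notation and defines the three kinds of reference. Section III defines information decrease relative to a reference. Sections IV, V and VI treat the classical, achiral and chiral cases, and Section VII discusses the results and their limits.

## II. Dynamical mappings and references

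All Hilbert spaces are finite dimensional. We write $\mathsf L(\mathcal H)$ for the operators on $\mathcal H$, and $\|\cdot\|_1$, $\|\cdot\|_2$, $\|\cdot\|_\infty$, $\|\cdot\|_\diamond$ for the trace, Hilbert–Schmidt, operator and diamond norms. A channel is a completely positive (CP) trace-preserving map, and $\mathcal N^*$ is the adjoint of $\mathcal N$. The map $\mathcal T(X)=X^T$ is transposition in a fixed basis, taken to be a product basis on composite systems. On Hermitian operators it is complex conjugation.

We call a map *decomposable* if it has the form
$$\mathcal D=\mathcal C_1+\mathcal T\circ\mathcal C_2,$$
where $\mathcal C_1,\mathcal C_2$ are CP and $\mathcal C_1+\mathcal C_2$ is a channel. These maps are positive and trace preserving, and they form a compact set.

**Definition 1.** A *dynamical mapping* is a sequence of channels $\mathcal N^i:\mathsf L(\mathcal H_S)\to\mathsf L(\mathcal H_i)$, $i\ge0$, with $\mathcal N^0=\mathrm{id}$. It is *divisible* if for each $i$ there is a channel $\mathcal C$ with $\mathcal N^{i+1}=\mathcal C\circ\mathcal N^i$. It is *decomposably divisible* if the same holds with a decomposable map in place of $\mathcal C$.

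A *reference* is a channel $\mathcal M$ with output space $\mathcal H_R$. We denote by $W$ the real linear span of its output states. Discarding the unused part of $\mathcal H_R$, we assume that $\mathcal M$ maps invertible states to invertible states. A source of finitely many states $\omega_x$ corresponds to $\mathcal M(\rho)=\sum_x\langle x|\rho|x\rangle\,\omega_x$.

**Definition 2.** A reference is *classical* if the elements of $W$ commute. It is *achiral* if it is not classical and there is a channel $\mathcal K$ with $\mathcal K(w)=w^T$ for all $w\in W$. It is *chiral* if there is no such channel.

The definition does not depend on the basis. Commuting Hermitian operators are real in a common eigenbasis, so every reference is of exactly one kind. Lemma 7 gives an algebraic test for chirality.

## III. Information decrease relative to a reference

The guessing probability of an ensemble $\{p(x);\rho^x\}$ is the maximum of $\sum_xp(x)\operatorname{Tr}[P^x\rho^x]$ over positive-operator valued measures (POVMs) $\{P^x\}$. For two channels with the same input, we write $\mathcal N\succeq\mathcal N'$ if, for every input ensemble, the guessing probability after $\mathcal N$ is at least that after $\mathcal N'$. We use the following known fact.

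**Lemma 1** ([6]; Lemma 1 of [2]). *$\mathcal N\succeq\mathcal N'$ if and only if, for every POVM $\{Q^y\}$ on the output of $\mathcal N'$, there is a POVM $\{P^y\}$ on the output of $\mathcal N$ such that $\operatorname{Tr}[P^y\mathcal N(\rho)]=\operatorname{Tr}[Q^y\mathcal N'(\rho)]$ for all $y$ and $\rho$.*

Given a reference $\mathcal M$, we write
$$\mathcal N\succeq_n\mathcal N'\quad\text{if}\quad \mathcal M^{\otimes n}\otimes\mathcal N\succeq\mathcal M^{\otimes n}\otimes\mathcal N'.$$
Fixing the input of one copy of $\mathcal M$ shows that $\succeq_{n+1}$ implies $\succeq_n$.

**Definition 3.** A dynamical mapping is *$\mathcal M$-information decreasing* if $\mathcal N^i\succeq_n\mathcal N^{i+1}$ for all $i,n\ge0$.

For a source of states $\omega_x$, the test uses only mixtures of product states $\omega_{x_1}\otimes\cdots\otimes\omega_{x_n}\otimes\rho_S$. The final measurement is joint and unrestricted. A divisible mapping passes the test for every reference.

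## IV. The classical case

**Proposition 1 (Classical case).** *Let $\mathcal M$ be classical. A dynamical mapping is $\mathcal M$-information decreasing if and only if $\mathcal N^i\succeq\mathcal N^{i+1}$ for all $i$.*

*Proof.* Necessity is the case $n=0$. For sufficiency, let $\{|z\rangle\}$ be a common eigenbasis of $W^{\otimes n}$, and let $\{Q^y\}$ be a POVM on $\mathcal H_R^{\otimes n}\otimes\mathcal H_{i+1}$. By Lemma 1, each POVM $\{\langle z|Q^y|z\rangle\}_y$ is reproduced by a POVM $\{P^y_z\}_y$ on $\mathcal H_i$. Then $P^y=\sum_z|z\rangle\langle z|\otimes P_z^y$ reproduces $Q^y$. ∎

## V. The achiral case

**Proposition 2 (Achiral case).** *Let $\mathcal M$ be achiral. A dynamical mapping is $\mathcal M$-information decreasing if and only if it is decomposably divisible.*

The substantial direction comes from the next lemma, which applies to chiral references as well.

**Lemma 2.** *For every nonclassical reference $\mathcal M$ there is a constant $c$ with the following property. Let $\mathcal N,\mathcal N'$ be channels with the same input, let $d\ge2$ be the output dimension of $\mathcal N'$, and let $0<\varepsilon\le1$. If $\mathcal N\succeq_n\mathcal N'$ for some $n\ge(d/\varepsilon)^c$, then*
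$$\|\mathcal N'-\mathcal D\circ\mathcal N\|_\diamond\le\varepsilon$$
*for some decomposable map $\mathcal D$.*

*Proof of Proposition 2.* Necessity follows from Lemma 2 by letting $\varepsilon\to0$ and using compactness. The case $d=1$ is trivial.

Conversely, let $\mathcal N'=(\mathcal C_1+\mathcal T\circ\mathcal C_2)\circ\mathcal N$, and let $\mathcal K$ be as in Definition 2. Given a POVM $\{Q^y\}$ on $\mathcal H_R^{\otimes n}$ and the output of $\mathcal N'$, put
$$P^y=(\mathrm{id}\otimes\mathcal C_1^*)(Q^y)+\big((\mathcal K^*)^{\otimes n}\otimes\mathcal C_2^*\big)\big((Q^y)^T\big).$$
This is a POVM. For $w\in W^{\otimes n}$ and $\beta=\mathcal N(\rho)$,
$$\operatorname{Tr}[P^y(w\otimes\beta)]=\operatorname{Tr}[Q^y(w\otimes\mathcal C_1\beta)]+\operatorname{Tr}[(Q^y)^T(w^T\otimes\mathcal C_2\beta)]=\operatorname{Tr}[Q^y(w\otimes\mathcal N'\rho)].$$
Lemma 1 gives $\mathcal N\succeq_n\mathcal N'$. ∎

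We prove Lemma 2 in three stages. By Lemma 1, agreement of statistics extends from the reference states to their *signed* linear combinations. We first find combinations that resemble the vacuum of a bosonic mode and its response to a small displacement. Products of these give operators on the one-particle space of many modes. Finally, we teleport through that space.

The first stage is motivated by quantum local asymptotic normality [13], although we use no theorem from that theory. The isolation of a one-particle component by signed combinations recalls the decoy-state method [14].

For the rest of this section $\mathcal M$ is nonclassical. We fix an invertible output state $\omega$ that does not commute with all of $W$. It exists because invertible output states span $W$. Implied constants depend only on $\mathcal M$ and on fixed single-copy operators. The symbols $O_1(s)$, $O_2(s)$ and $O_\infty(s)$ denote operators whose corresponding norm is $O(s)$.

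### A. One mode

**Lemma 3.** *Let $s>0$ be sufficiently small and let $n=\lceil s^{-12}\rceil$. There are $u,v\in W^{\otimes n}$, an isometry $J:\mathcal H_R^{\otimes n}\to\mathbb C^2\otimes\mathcal H_R^{\otimes n}$, and operators $\Psi,\Phi$ on $\mathcal H_R^{\otimes n}$ such that*
$$\|\Psi\|_2=1,\qquad\|\Phi\|_2=O(1),\qquad\operatorname{Tr}[\Psi^\dagger\Phi]=0,\qquad\Phi\Psi^\dagger=\Psi\Phi^\dagger,$$
*and, with $\Omega=\Psi\Psi^\dagger$ and $\Theta=\Phi\Psi^\dagger$,*
$$
\begin{aligned}
JuJ^\dagger&=|0\rangle\langle0|\otimes\Omega+O_1(s),\\
JvJ^\dagger&=\big(|0\rangle\langle1|+|1\rangle\langle0|\big)\otimes\Omega+|0\rangle\langle0|\otimes\Theta+O_1(s).
\end{aligned}\tag{1}
$$

*Proof.* Choose a traceless $\delta\in W$ that does not commute with $\omega$. Scale it so that $L=\omega^{-1/2}\delta\omega^{-1/2}$ satisfies $\operatorname{Tr}[\omega L^2]=1$. Call an operator $Y$ on $\mathcal H_R$ *centered* if $\operatorname{Tr}[\omega Y]=0$. In particular, $L$ is centered. Writing $Y^{(i)}$ for $Y$ acting on the $i$th copy, put
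$$Y_n=\frac1{\sqrt n}\sum_{i=1}^nY^{(i)},\qquad\tilde Y=\omega^{1/2}Y\omega^{-1/2},\qquad V=(\omega^{1/2})^{\otimes n}.$$
Then $\|V\|_2=1$ and $\tilde Y_nV=VY_n$. Also $\|VY_n\|_2=O(1)$ when $Y$ is centered.

Define
$$f(x)=\nu\,e^{-x^2/4s^2},\qquad\Psi=Vf(L_n),\qquad\Psi'=Vf'(L_n),$$
where $\nu>0$ is fixed by $\|\Psi\|_2=1$.

In the state $\omega^{\otimes n}$, the observable $L_n$ is distributed as a normalized sum of bounded i.i.d. variables of mean zero and variance one. For $j=0,1,2$, the function $x^{2j}e^{-x^2/2s^2}$ has standard Gaussian mean of order $s^{2j+1}$ and total variation $O(s^{2j})$. By the Berry–Esseen theorem, its mean under the law of $L_n$ differs from the Gaussian one by $O(s^{2j}n^{-1/2})$. Since $n^{-1/2}\le s^6$,
$$\nu^2=O(s^{-1}),\qquad\|\Psi L_n\|_2=O(s),\qquad\|\Psi L_n^2\|_2=O(s^2).\tag{2}$$

We will use the representations $f(x)=\nu\,\mathbb E\,e^{itx}$ and $f(x)^2=\nu^2\,\mathbb E\,e^{itx}$. Here $t$ is a mean-zero Gaussian variable, of variance $1/(2s^2)$ in the first case and $1/s^2$ in the second.

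*Step 1: two operators close to $W^{\otimes n}$.* In the Hilbert–Schmidt space, the unit vector $\omega^{1/2}e^{itL/\sqrt n}$ is at distance $\zeta=O(t^2/n)$ from $\omega^{1/2}\operatorname{span}_{\mathbb C}\{\mathbb 1,L\}$. Its $n$th tensor power $Ve^{itL_n}$ therefore has squared distance $1-(1-\zeta^2)^n\le n\zeta^2$ from the $n$th tensor power of that subspace.

Multiply on the right by $V$ and use $\|AV\|_1\le\|A\|_2$. It follows that $Ve^{itL_n}V$ is within $O_1(t^2/\sqrt n)$ of $\operatorname{span}_{\mathbb C}\{\omega,\delta\}^{\otimes n}$. Now average over $t$ and take Hermitian parts. Both operators
$$\Omega=Vf(L_n)^2V,\qquad\Omega'=V(f^2)'(L_n)V=\Psi'\Psi^\dagger+\Psi\Psi'^\dagger\tag{3}$$
are within $O_1(\nu^2s^{-3}n^{-1/2})$ of $W^{\otimes n}$, and this error is $O_1(s)$.

*Step 2: second moments.* We claim that
$$\|B_n\Psi\|_2=O(1)\quad\text{for every centered }B.\tag{4}$$
Put $\omega_t=\omega^{1/2}e^{itL/\sqrt n}\omega^{1/2}$ and $\varphi=\operatorname{Tr}\omega_t$. Then $\Omega=\nu^2\,\mathbb E\,\omega_t^{\otimes n}$, and
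$$\operatorname{Tr}[B_n^\dagger B_n\,\omega_t^{\otimes n}]=\operatorname{Tr}[B^\dagger B\omega_t]\,\varphi^{n-1}+(n-1)\operatorname{Tr}[B^\dagger\omega_t]\operatorname{Tr}[B\omega_t]\,\varphi^{n-2}.$$
We have $\|\omega_t\|_1\le1$ and $\|\omega_t-\omega\|_1=O(|t|/\sqrt n)$. The right-hand side is therefore $O\big((1+t^2)|\varphi|^{n-2}\big)$.

Taylor's formula gives $|\varphi-e^{-t^2/2n}|=O(|t|^3n^{-3/2})$. For $n\ge4$ this implies
$$|\varphi|^{n-2}\le e^{-t^2/4}+O(|t|^3/\sqrt n).$$
The probability density of $t$ is at most $s$. Hence
$$\|B_n\Psi\|_2^2=\nu^2\,O(s+s^{-5}n^{-1/2})=O(1).$$

*Step 3: a commutation rule.* Let $\gamma(Y)=\operatorname{Tr}(\omega[Y,L])$. A Taylor expansion on each copy gives
$$Y_n-e^{itL_n}Y_ne^{-itL_n}=it\gamma(Y)+\frac{it}{\sqrt n}\big([Y,L]-\gamma(Y)\big)_n+O_\infty(t^2/\sqrt n).$$
Multiply by $V$ on the left and by the unitary $e^{itL_n}$ on the right. Since $[Y,L]-\gamma(Y)$ is centered,
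$$V[Y_n,e^{itL_n}]=it\gamma(Y)Ve^{itL_n}+O_2\big((|t|+t^2)/\sqrt n\big).$$
Averaging over $t$, and using $\nu s^{-2}n^{-1/2}=O(s)$, we obtain
$$\tilde Y_n\Psi=\Psi Y_n+\gamma(Y)\Psi'+O_2(s).\tag{5}$$

*Step 4: the annihilation operator.* Let $X=\tilde L$. In an eigenbasis of $\omega$, with eigenvalues $p_i$,
$$\kappa:=\operatorname{Tr}(\omega[X,X^\dagger])=\sum_{i<j}|L_{ij}|^2\,\frac{(p_i-p_j)^2(p_i+p_j)}{p_ip_j}>0.$$
The strict inequality is where noncommutativity is used. Put $a=X_n/\sqrt\kappa$.

The centered operator $Y=\omega^{-1}L\omega$ has $\tilde Y=X^\dagger$. Consequently $\gamma(Y)=\operatorname{Tr}(\omega[X^\dagger,X])=-\kappa$, and $\gamma(Y^\dagger)=-\overline{\gamma(Y)}=\kappa$. Thus
$$H=-(Y+Y^\dagger)/\sqrt\kappa$$
is Hermitian and centered, with $\gamma(H)=0$. Equations (4) and (5) give $\|\Psi H_n\|_2=O(1)$.

Let $\theta=\operatorname{Tr}[\Psi H_n\Psi^\dagger]$, which is real and $O(1)$, and let $\Phi=\Psi(H_n-\theta)$. The four conditions on $\Psi$ and $\Phi$ in the statement now hold. Applying (5) to $Y$ and substituting in (3), we find
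$$-\sqrt\kappa\,\Omega'-\theta\Omega=a^\dagger\Omega+\Omega a+\Theta+O_1(s).\tag{6}$$
By Step 1, we may choose $u,v\in W^{\otimes n}$ within $O_1(s)$ of $\Omega$ and of the left-hand side of (6), respectively.

*Step 5: the isometry.* By (2),
$$a\Psi=\kappa^{-1/2}\Psi L_n=O_2(s),\qquad a^2\Psi=\kappa^{-1}\Psi L_n^2=O_2(s^2).$$
The commutator $[a,a^\dagger]$ is an average of single-copy operators, so it has bounded operator norm. It equals $\mathbb 1+n^{-1/2}C_n$, where $C=[X,X^\dagger]/\kappa-\mathbb 1$ is centered. Therefore
$$\|a^\dagger a\Psi\|_2^2=\|a^2\Psi\|_2^2+\operatorname{Tr}\big[(a\Psi)^\dagger[a,a^\dagger]\,a\Psi\big]=O(s^2).$$
Together with (4), this gives $(aa^\dagger-\mathbb 1)\Psi=O_2(s)$.

Write $a^\dagger=U(aa^\dagger)^{1/2}$ with $U$ unitary. Since $|\sqrt x-1|\le|x-1|$ for $x\ge0$, we have $a^\dagger\Psi=U\Psi+O_2(s)$.

Let $\Pi$ be the spectral projection of $a^\dagger a=Uaa^\dagger U^\dagger$ for the interval $[0,1/2)$. Then
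$$\|(\mathbb 1-\Pi)\Psi\|_2\le\sqrt2\,\|a\Psi\|_2=O(s),\qquad\|\Pi U\Psi\|_2\le2\,\|(aa^\dagger-\mathbb 1)\Psi\|_2=O(s).$$
The isometry $J=|0\rangle\otimes\Pi+|1\rangle\otimes U^\dagger(\mathbb 1-\Pi)$ thus satisfies
$$J\Psi=|0\rangle\otimes\Psi+O_2(s),\qquad Ja^\dagger\Psi=|1\rangle\otimes\Psi+O_2(s).$$
Moreover, $J\Theta=(J\Psi)\Phi^\dagger=|0\rangle\otimes\Theta+O_1(s)$. As $\Theta$ is Hermitian, this also gives $J\Theta J^\dagger=|0\rangle\langle0|\otimes\Theta+O_1(s)$. Conjugating $\Omega$ and (6) by $J$ yields (1). ∎

### B. One particle in many modes

**Lemma 4 (Encoding).** *Let $k\ge2$ and $0<\eta\le1$. For some $n\le(k/\eta)^{O(1)}$ there are channels*
$$\mathcal E:\mathsf L(\mathbb C^k)\to\mathsf L(\mathcal H_R^{\otimes n}),\qquad\mathcal R:\mathsf L(\mathcal H_R^{\otimes n})\to\mathsf L(\mathbb C^k),$$
*and a linear map $\iota$ from the traceless real symmetric $k\times k$ matrices into $W^{\otimes n}$, such that*
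$$\|\mathcal E(A)-\iota(A)\|_1\le\eta\|A\|_2,\qquad\|\mathcal R(\iota(A))-A\|_1\le\eta\|A\|_2.$$

*Proof.* Padding with zeros, we may assume that $k$ is a power of two. Let $m$ be a large multiple of $k$, and put $\ell=km$.

Write $\mathbb R^k\otimes\mathbb R^m=\mathbb R^k\otimes\mathbb R^k\otimes\mathbb R^{m/k}$. Take the orthonormal basis formed by products of real Bell vectors on the first two factors and standard vectors on the third. Let $K$ be the $\ell\times\ell$ matrix of $A\otimes\mathbb 1_m/m$ in this basis. It is real and symmetric. Its diagonal vanishes because $\operatorname{Tr}A=0$, and
$$\|K\|_2=\|A\|_2/\sqrt m.$$

Take $\ell$ blocks as in Lemma 3, with $s=\ell^{-2}$. This uses $n=\ell^{25}$ copies in total. Define
$$\iota(A)=\sum_{i<j}K_{ij}\;u\otimes\cdots\otimes v\otimes\cdots\otimes v\otimes\cdots\otimes u\ \in W^{\otimes n},\tag{7}$$
where the two factors $v$ occupy blocks $i$ and $j$.

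Introduce the operators
$$e_0=|0\rangle\otimes\Psi,\qquad e_1=|1\rangle\otimes\Psi,\qquad e_2=|0\rangle\otimes\Phi.$$
They are mutually orthogonal in the Hilbert–Schmidt inner product, and $e_2e_0^\dagger=e_0e_2^\dagger$. The leading terms in (1) are
$$u_0=e_0e_0^\dagger,\qquad v_0=e_1e_0^\dagger+e_0e_1^\dagger+e_2e_0^\dagger.$$

Conjugate (7) by $J^{\otimes\ell}$ and replace the factors by $u_0$ and $v_0$. Each tensor product changes by $O_1(\ell s)$, since $\|u_0\|_1=1$, $\|v_0\|_1=O(1)$ and $\ell s\le1$. As $\sum_{i<j}|K_{ij}|\le\ell\|K\|_2$, the total change is $O_1(\|K\|_2)$.

Direct expansion gives
$$v_0\otimes v_0=e_1e_0^\dagger\otimes e_0e_1^\dagger+e_0e_1^\dagger\otimes e_1e_0^\dagger+\xi(e_0\otimes e_0)^\dagger+(e_0\otimes e_0)\xi^\dagger,$$
where
$$\xi=e_1\otimes e_1+e_1\otimes e_2+e_2\otimes e_1+\tfrac12e_2\otimes e_2.$$
Let $\xi_{ij}$ equal $\xi$ on blocks $i,j$ and $e_0$ on all other blocks. For distinct pairs $i<j$ these operators are orthogonal. Hence $\sum_{i<j}K_{ij}\xi_{ij}=O_2(\|K\|_2)$, and the terms containing $\xi$ contribute only $O_1(\|K\|_2)$.

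Let $|\mathbf i\rangle\in(\mathbb C^2)^{\otimes\ell}$ be the string with a single $1$, in position $i$. The remaining terms give
$$J^{\otimes\ell}\iota(A)J^{\dagger\otimes\ell}=\sum_{i,j}K_{ij}|\mathbf i\rangle\langle\mathbf j|\otimes\Omega^{\otimes\ell}+O_1\big(\|A\|_2/\sqrt m\big).\tag{8}$$

The leading term in (8) is an isometric image of $A\otimes(\mathbb 1_m/m)\otimes\Omega^{\otimes\ell}$. It therefore equals $\mathcal V_2(A)$ for a channel $\mathcal V_2$ that has a channel $\mathcal L_2$ as a left inverse. The left-hand side is $\mathcal V_1(\iota(A))$ for an isometric channel $\mathcal V_1$, which likewise has a left inverse channel $\mathcal L_1$.

Put $\mathcal E=\mathcal L_1\circ\mathcal V_2$ and $\mathcal R=\mathcal L_2\circ\mathcal V_1$. Channels contract the trace norm, so (8) proves both estimates for a suitable $m=O(k+\eta^{-2})$. ∎

### C. Teleportation

We now adapt the teleportation argument of Refs. [2, 3] to real matrices. The doubling $X\oplus X^T$ used below is familiar from self-testing [15].

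Suppose that we are given finitely many linear maps $\iota_g$ from the traceless Hermitian $d\times d$ matrices into $W^{\otimes n}$. A POVM $P=\{P^g\}$ on $\mathcal H_R^{\otimes n}\otimes\mathcal H_B$ then defines a unique trace-preserving linear map $\Gamma_P:\mathsf L(\mathcal H_B)\to\mathsf L(\mathbb C^d)$ by
$$\operatorname{Tr}[X\,\Gamma_P(\beta)]=\sum_g\operatorname{Tr}\big[P^g(\iota_g(X)\otimes\beta)\big]\quad\text{for traceless Hermitian }X.\tag{9}$$
The operator $\Gamma_P(\beta)$ depends only on the statistics of $P$ on $\beta$ together with reference states.

**Lemma 5.** *Let $d\ge2$ and $0<\eta\le1$. For some $n\le(d/\eta)^{O(1)}$, the maps $\iota_g$ can be chosen so that:*

1. *for every $\mathcal H_B$ and every $P$, there is a decomposable map $\mathcal D$ with $\|\Gamma_P-\mathcal D\|_\diamond\le\eta$;*
2. *for $\mathcal H_B=\mathbb C^d$, there is a POVM $Q$ with $\|\Gamma_Q-\mathrm{id}\|_\diamond\le\eta$.*

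*Proof.* One fixed unitary takes $X\oplus X^T$, for every Hermitian $X$, to the real symmetric matrix
$$\begin{pmatrix}\operatorname{Re}X&-\operatorname{Im}X\\ \operatorname{Im}X&\operatorname{Re}X\end{pmatrix}.$$
We may therefore apply Lemma 4, with $k=2d$ and accuracy $\eta_0=\eta/(2d^4)$, to the matrices $X\oplus X^T$ with $X$ traceless.

Let $U_y$ be the $d^2$ Weyl unitaries. Let $g$ range over the $2d^2$ maps
$$g_{y,0}(X)=U_yXU_y^\dagger,\qquad g_{y,1}(X)=(U_yXU_y^\dagger)^T,$$
and put
$$\iota_g(X)=\frac1{2d}\,\iota\big(g(X)\oplus g(X)^T\big).$$

For (1), let $P_1^g$ and $P_2^g$ be the two diagonal blocks of $(\mathcal E^*\otimes\mathrm{id})(P^g)$. Each family is a POVM on $\mathbb C^d\otimes\mathcal H_B$. Define
$$\mathcal D^*(X)=\frac1{2d}\sum_g\operatorname{Tr}_{\mathbb C^d}\big[P_1^g(g(X)\otimes\mathbb 1)+P_2^g(g(X)^T\otimes\mathbb 1)\big].\tag{10}$$
This map is unital. For every $F\ge0$, the map $X\mapsto\operatorname{Tr}_{\mathbb C^d}[F(X^T\otimes\mathbb 1)]$ is CP. Hence $\mathcal D$ is decomposable.

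The first estimate of Lemma 4 gives
$$\|(\Gamma_P^*-\mathcal D^*)(X)\|_\infty\le\sqrt2\,d\,\eta_0\|X\|_2$$
for traceless Hermitian $X$, and the two maps agree on $\mathbb 1$. Expand in an orthonormal basis $\{\sigma_\mu\}$ of the traceless Hermitian matrices. Then
$$\|\Gamma_P-\mathcal D\|_\diamond\le\sum_\mu\|\sigma_\mu\|_1\,\|(\Gamma_P^*-\mathcal D^*)(\sigma_\mu)\|_\infty\le\sqrt2\,d^{7/2}\eta_0\le\eta.$$

For (2), let $\phi^+$ be the standard maximally entangled state. The Bell projections $B_y=(\bar U_y\otimes\mathbb 1)\phi^+(\bar U_y\otimes\mathbb 1)^\dagger$ satisfy
$$\operatorname{Tr}_1\big[B_y\big((U_yXU_y^\dagger)^T\otimes\mathbb 1\big)\big]=X/d.$$
Assign the effect $B_y\oplus0$ to $g_{y,1}$, and the effect $0\oplus B_y$ to $g_{y,0}$. With these blocks, the right-hand side of (10) equals $X$. Let $Q$ be the image of this POVM under $\mathcal R^*\otimes\mathrm{id}$. The second estimate of Lemma 4 and the same calculation give (2). ∎

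*Proof of Lemma 2.* Apply Lemma 5 with $\eta=\varepsilon/2$. For large enough $c$, the hypothesis gives $\mathcal N\succeq_n\mathcal N'$ for the value of $n$ in that lemma. By Lemma 1, some POVM $P$ reproduces the statistics of $Q$. Equation (9) then gives
$$\Gamma_P\circ\mathcal N=\Gamma_Q\circ\mathcal N'.$$
The two estimates of Lemma 5 imply $\|\mathcal N'-\mathcal D\circ\mathcal N\|_\diamond\le2\eta$. ∎

Lemma 5 also has a consequence for semiquantum games. These detect every entangled state when the trusted inputs are tomographically complete [16, 17]. Noncommutativity turns out to be enough.

**Corollary 1.** *Let $\omega_0,\omega_1$ be any two noncommuting states, and write $\omega_x=\omega_{x_1}\otimes\cdots\otimes\omega_{x_n}$ for $x\in\{0,1\}^n$. For every entangled state $\rho$ on $\mathbb C^d\otimes\mathbb C^d$, there are $n$ and a POVM $Q$ such that the correlation*
$$p(g,g'|x,x')=\operatorname{Tr}\big[(Q^g\otimes Q^{g'})(\omega_x\otimes\rho\otimes\omega_{x'})\big]$$
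*cannot be produced from the same inputs by local POVMs and a separable state of any finite dimension.*

*Proof.* Take $Q$ from Lemma 5, and suppose that POVMs $P,P'$ and a separable state $\sigma$ reproduce $p$. By (9), the correlation and its marginals determine $(\Gamma_P\otimes\Gamma_{P'})(\sigma)$. This operator therefore equals $(\Gamma_Q\otimes\Gamma_Q)(\rho)$, which is within $2\eta+\eta^2$ of $\rho$ in trace norm.

Decomposable maps send states to states. Expanding $\sigma$ into product states therefore shows that the same operator is within $2\eta+\eta^2$ of a separable state. For small $\eta$ this contradicts the entanglement of $\rho$. ∎

Commuting inputs give only Bell tests, which miss some entangled states [18]. The assumption in Corollary 1 is thus necessary.

## VI. The chiral case

**Proposition 3 (Chiral case).** *Let $\mathcal M$ be chiral. A dynamical mapping is $\mathcal M$-information decreasing if and only if it is divisible.*

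By compactness of the set of channels, it is enough to prove the following.

**Lemma 6.** *If $\mathcal M$ is chiral, Lemma 2 holds, for a larger constant $c$, with a channel in place of the decomposable map $\mathcal D$.*

The idea is to apply Lemma 2 to the system together with further copies of the reference. The resulting map must nearly preserve those copies, and we show that it can then transpose only rarely. We first need an observable whose sign records the transposition.

That some families of states cannot be converted into their transposes by channels is known; see Ref. [19]. Our criterion uses two standard results behind the theory of sufficient subalgebras [20].

**(F1)** [21] Suppose that a channel $\Lambda$ on $\mathsf L(\mathcal H)$ fixes an invertible state. There are a decomposition $\mathcal H=\bigoplus_k\mathcal H_k\otimes\mathcal H_k'$ and invertible states $\tau_k$ such that the fixed points of $\Lambda$ are $\bigoplus_k\mathsf L(\mathcal H_k)\otimes\tau_k$. Those of $\Lambda^*$ are $\bigoplus_k\mathsf L(\mathcal H_k)\otimes\mathbb 1$.

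**(F2)** [22] Let $\sigma>0$, and let $\mathscr F\subseteq\mathsf L(\mathcal H)$ be a unital $*$-algebra invariant under $x\mapsto\sigma^{it}x\sigma^{-it}$ for all real $t$. There is a unital CP map $E:\mathsf L(\mathcal H)\to\mathscr F$ such that $\operatorname{Tr}[\sigma E(y)x]=\operatorname{Tr}[\sigma yx]$ for all $y$ and all $x\in\mathscr F$.

**Lemma 7.** *Let $\omega\in W$ be an invertible state. Call a* word *any finite product of operators $\omega^jw\,\omega^{-j-1}$, with $w\in W$ and $j\in\mathbb Z$. The reference is chiral if and only if $\operatorname{Tr}[\omega Z]\notin\mathbb R$ for some word $Z$.*

*In that case there is a Hermitian $h$ that commutes with $\omega$ and has $\operatorname{Tr}[\omega h]>0$, with the following property. Let $\Pi_\lambda$ be its spectral projections, with $\Pi_\lambda=0$ outside the spectrum. Whenever a decomposable map $\mathcal D_1+\mathcal T\circ\mathcal D_2$ fixes every element of $W$,*
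$$\mathcal D_1^*(\Pi_\lambda)+\mathcal D_2^*(\Pi_{-\lambda}^T)=\Pi_\lambda\quad\text{for all real }\lambda.\tag{11}$$

*Proof.* Write $\hat w=w\oplus w^T$, and let $\mathscr F$ be the complex span of the operators $Z\oplus\bar Z$, with $Z$ a word. This is a unital $*$-algebra. It is invariant under $x\mapsto\hat\omega x\hat\omega^{-1}$. It is therefore invariant under $x\mapsto\hat\omega^{it}x\hat\omega^{-it}$, which is a polynomial in the former map.

Suppose first that $\operatorname{Tr}[\omega Z]$ is real for all words. Then every $x=x_1\oplus x_2\in\mathscr F$ satisfies
$$\operatorname{Tr}[\omega x_1]=\operatorname{Tr}[\omega^Tx_2]=\tfrac12\operatorname{Tr}[\hat\omega x].\tag{12}$$
Take $E$ from (F2), with $\sigma=\hat\omega$. By (12) and the invertibility of $\hat\omega$, we have $E(0\oplus\mathbb 1)=\mathbb 1/2$. Let $\mathcal K^*(Y)$ be the first block of $2E(0\oplus Y)$. This map is unital and CP. For $w\in W$, the operator $\hat w\hat\omega^{-1}$ belongs to $\mathscr F$, so (12) and (F2) give
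$$\operatorname{Tr}[w\,\mathcal K^*(Y)]=\operatorname{Tr}\big[\hat\omega\,E(0\oplus Y)\,\hat w\hat\omega^{-1}\big]=\operatorname{Tr}[w^TY].$$
Thus $\mathcal K(w)=w^T$, and the reference is not chiral.

Suppose instead that $\operatorname{Tr}[\omega Z]$ is not real. Put $h_0=\pm(Z-Z^\dagger)/2i$, with the sign chosen so that $\operatorname{Tr}[\omega h_0]>0$. Then $h_0\oplus(-h_0^T)\in\mathscr F$. Let $h$ be the long-time average of $\omega^{it}h_0\omega^{-it}$. It commutes with $\omega$, has the same expectation as $h_0$, and satisfies $h\oplus(-h^T)\in\mathscr F$. The spectral projections $\Pi_\lambda\oplus\Pi_{-\lambda}^T$ therefore belong to $\mathscr F$.

Given $\mathcal D_1,\mathcal D_2$ as in the statement, let $\Lambda$ discard the off-diagonal blocks and act on the diagonal ones by
$$\Lambda(X\oplus Y)=\big(\mathcal D_1X+\mathcal T\mathcal D_2\mathcal TY\big)\oplus\big(\mathcal D_2X+\mathcal T\mathcal D_1\mathcal TY\big).$$
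This is a channel, and it fixes every $\hat w$. By (F1), $\Lambda^*$ fixes each $\hat\omega^j\hat w\hat\omega^{-j-1}$, and hence all of $\mathscr F$. The first block of the fixed-point equation for $\Pi_\lambda\oplus\Pi_{-\lambda}^T$ is (11).

Finally, if a conjugating channel $\mathcal K$ existed, we could take $\mathcal D_1=0$ and $\mathcal D_2=\mathcal K$. Equation (11) would give $\operatorname{Tr}[\omega\Pi_\lambda]=\operatorname{Tr}[\omega\Pi_{-\lambda}]$ for all $\lambda$, contradicting $\operatorname{Tr}[\omega h]>0$. The reference is therefore chiral. ∎

*Proof of Lemma 6.* Let $\omega$ be an invertible output state of $\mathcal M$, and take $h$ from Lemma 7. For CP maps $\mathcal D_1,\mathcal D_2$ on $\mathsf L(\mathcal H_R)$ whose sum is a channel, define
$$e(\mathcal D_1,\mathcal D_2)=1-\sum_\lambda\operatorname{Tr}\big[\Pi_\lambda\,\mathcal D_1(\omega\Pi_\lambda)+\Pi_{-\lambda}\,\mathcal T\mathcal D_2(\omega\Pi_\lambda)\big].$$
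By (11), this vanishes whenever $(\mathcal D_1+\mathcal T\mathcal D_2)\circ\mathcal M=\mathcal M$.

Łojasiewicz's inequality [23, Cor. 2.6.7] concerns continuous semialgebraic functions $e,\psi$ on a compact semialgebraic set. It states that if $e$ vanishes wherever $\psi$ does, then $|e|\le C|\psi|^\alpha$ for some $C,\alpha>0$. Since norms in a fixed finite dimension are equivalent, we obtain
$$e(\mathcal D_1,\mathcal D_2)\le C\,\big\|(\mathcal D_1+\mathcal T\mathcal D_2)\circ\mathcal M-\mathcal M\big\|_\diamond^\alpha,\tag{13}$$
where $C$ and $\alpha$ depend only on $\mathcal M$.

Let $r\ge1$ and $0<\eta\le1$ be parameters. Apply Lemma 2 to $\mathcal M^{\otimes r}\otimes\mathcal N$ and $\mathcal M^{\otimes r}\otimes\mathcal N'$. Provided that
$$n-r\ge\big(d\,(\dim\mathcal H_R)^r/\eta\big)^{O(1)},\tag{14}$$
there is a decomposable map $\mathcal C_1+\mathcal T\mathcal C_2$ with
$$\big\|\mathcal M^{\otimes r}\otimes\mathcal N'-(\mathcal C_1+\mathcal T\mathcal C_2)\circ(\mathcal M^{\otimes r}\otimes\mathcal N)\big\|_\diamond\le\eta.\tag{15}$$

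Fix an input state $\rho$ of $\mathcal N$, and write $\operatorname{Tr}_{B'}$ for the trace over the output of $\mathcal N'$. Define positive maps on the $r$ reference systems by
$$\mathcal G_1(Z)=\operatorname{Tr}_{B'}\mathcal C_1(Z\otimes\mathcal N\rho),\qquad\mathcal G_2(Z)=\operatorname{Tr}_{B'}\mathcal T\mathcal C_2(Z\otimes\mathcal N\rho).$$
For $\boldsymbol\lambda=(\lambda_1,\dots,\lambda_r)$, put $\Pi_{\boldsymbol\lambda}=\bigotimes_i\Pi_{\lambda_i}$. Since $h$ commutes with $\omega$,
$$p(\boldsymbol\lambda,j,\boldsymbol\lambda')=\operatorname{Tr}\big[\Pi_{\boldsymbol\lambda'}\,\mathcal G_j(\omega^{\otimes r}\Pi_{\boldsymbol\lambda})\big],\qquad j=1,2,$$
is a probability distribution. It describes measuring $h$ on each copy before and after the map.

The variables $\lambda_i$ are i.i.d., bounded and of positive mean. By (15), the law of $\boldsymbol\lambda'$ is within $\eta$ of that of $\boldsymbol\lambda$ in total variation. Hoeffding's inequality therefore gives a constant $b>0$, depending only on $\mathcal M$, such that
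$$\Pr\Big(\sum_i\lambda_i\le0\Big)\le e^{-br},\qquad\Pr\Big(\sum_i\lambda_i'\le0\Big)\le e^{-br}+\eta.\tag{16}$$

Now fix a copy $i$. Feed $\omega$ into the other copies and $\mathcal N\rho$ into the system, and trace out all outputs except copy $i$. This reduces $\mathcal C_1,\mathcal C_2$ to a single-copy pair $\mathcal D_1,\mathcal D_2$. By (15), the norm in (13) is at most $\eta$ for this pair. The quantity $e(\mathcal D_1,\mathcal D_2)$ is exactly the probability of violating the rule
$$\lambda_i'=\lambda_i\ \text{ if }j=1,\qquad\lambda_i'=-\lambda_i\ \text{ if }j=2.$$

If $j=2$ and no copy violates the rule, then one of the two events in (16) occurs. A union bound gives, uniformly in $\rho$,
$$\operatorname{Tr}\mathcal C_2(\omega^{\otimes r}\otimes\mathcal N\rho)=\Pr(j=2)\le q:=rC\eta^\alpha+2e^{-br}+\eta.\tag{17}$$

Let $\mathcal F_j(\beta)=\operatorname{Tr}_{R^r}\mathcal C_j(\omega^{\otimes r}\otimes\beta)$. These maps are CP, and $\mathcal C=\mathcal F_1+\mathcal F_2$ is a channel. Equation (15) gives
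$$\|\mathcal N'-(\mathcal F_1+\mathcal T\mathcal F_2)\circ\mathcal N\|_\diamond\le\eta.$$
Since $\mathcal F_2\circ\mathcal N$ is CP, (17) gives $\|\mathcal F_2\circ\mathcal N\|_\diamond\le q$. Using $\|\mathcal T\|_\diamond=d$, we conclude that
$$\|\mathcal N'-\mathcal C\circ\mathcal N\|_\diamond\le\eta+(d+1)q.$$
This is at most $\varepsilon$ for suitable $r=O(\log(d/\varepsilon))$ and $\eta=(\varepsilon/d)^{O(1)}$. With these choices, (14) requires only $n\ge(d/\varepsilon)^{O(1)}$. ∎

**Corollary 2.** *Each of the following references, used sufficiently many times, detects every nondivisible finite-dimensional dynamical mapping:*

1. *two qutrit states $\omega=\operatorname{diag}(p_1,p_2,p_3)$ and $w$, where the $p_i$ are positive and distinct and $w_{12}w_{23}w_{31}\notin\mathbb R$;*
2. *three qubit states with linearly independent Bloch vectors, such as $|0\rangle$, $|+\rangle$ and $|{+i}\rangle$.*

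*Proof.* In the first case, $Z=w^2\omega^{-3}w$ is a word. Up to sign, $\operatorname{Im}\operatorname{Tr}[\omega Z]$ is the product of $\operatorname{Im}(w_{12}w_{23}w_{31})$ and the determinant with rows $(p_i,1,p_i^{-3})$. That determinant is nonzero by Descartes' rule of signs.

In the second case, the affine plane of the three Bloch vectors misses the origin. Take $\omega$ to be its point closest to the origin. In an eigenbasis, $\omega=\operatorname{diag}(p,1-p)$ with $0<p<1$ and $p\ne1/2$, and $W$ contains the Pauli matrices $\sigma_x,\sigma_y$. The word $Z=\omega^{-1}\sigma_x\omega^{-1}\sigma_y$ has
$$\operatorname{Tr}[\omega Z]=-i\Big(\frac1p-\frac1{1-p}\Big)\notin\mathbb R.$$
Lemma 7 and Proposition 3 apply in both cases. ∎

Both conditions survive any depolarizing noise short of complete depolarization.

## VII. Discussion

Propositions 1–3 classify all finite-dimensional references, and the three conditions that they certify are different. To see this, let $\Lambda$ be a unital, positive, trace-preserving map. Let $\mathcal N^1$ be a bijective depolarizing channel, noisy enough that $\mathcal N^2=\Lambda\circ\mathcal N^1$ is a channel. Then $\mathcal N^1\succeq\mathcal N^2$, and $\Lambda$ is the only possible propagator.

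For $\Lambda=\mathcal T$, the failure of divisibility is detected by exactly the chiral references. If $\Lambda$ is Choi's indecomposable qutrit map [24], suitably normalized, it is detected by exactly the nonclassical ones. In particular, *a reference detects every nondivisible mapping if and only if it is chiral*. This is the necessary and sufficient condition that replaces the completeness assumption of Refs. [2, 6] when the source can be reused.

No reference characterizes P-divisibility, that is, divisibility into positive trace-preserving maps. Nonclassical references reject the example built from Choi's map, while classical ones accept Matsumoto's example, which has no positive propagator [10]. For qubit systems, every positive map is decomposable [25]. Hence an achiral reference, such as the four BB84 states, never detects information increase in a P-divisible qubit evolution, however often it is used.

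The number of uses must grow with the dimension. The map
$$\Lambda(X)=\frac{(d-1)\operatorname{Tr}[X]\,\mathbb 1-X}{d(d-1)-1}$$
is $(d-1)$-positive but not CP. In the construction above it goes undetected whenever $(\dim\mathcal H_R)^n<d$. Detecting all nondivisible mappings therefore needs at least logarithmically many uses in $d$. Lemma 6 shows that $(d/\varepsilon)^c$ uses of a chiral reference suffice for every step at distance greater than $\varepsilon$ from a divisible one. This bound is independent of the input dimension and of the dimension at the earlier time.

We have not optimized the exponent $c$. Nor have we given a lower bound on the size of the increase in guessing probability, which may be very small because the signed combinations in (7) can have large coefficients. We also leave open whether, for each chiral reference and each $d$, one finite number of uses detects all nondivisible mappings of that dimension.
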